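# A SHORT CONVERGENCE PROOF FOR GENERALIZED GRADIENT METHODS FOR QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jaćimović and Mijajlović stated convergence theorems for a continuous and an iterative projection method for quasi-variational inequalities. Their constraint set is translated by an $l$-Lipschitz map, and their operator satisfies the usual inequality for gradients of smooth strongly convex functions. We obtain convergence of both methods, and existence of the solution, from one short lemma. For $l>0$ the iterative theorem is proved exactly as stated, with a better rate. The continuous theorem is false as printed. We prove it after correcting a sign in one hypothesis, with an exponent at least as large as the one the original argument yields. For $l=0$ both theorems need a further divergence condition on the steps. Examples show that none of these amendments can be omitted.

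*Key words:* quasi-variational inequality, moving set, gradient projection, continuous method, iterative method

## 1. INTRODUCTION

We consider the problem of finding $x_*\in C(x_*)$ with

$$\langle F(x_*),y-x_*\rangle\ge 0\qquad\forall y\in C(x_*),\tag{1.1}$$

in a real Hilbert space $H$. Throughout, $C(x)=c(x)+C_0$, where $C_0\subset H$ is nonempty, closed and convex, and $c:H\to H$ is Lipschitz with constant $l\ge0$. The operator $F:H\to H$ satisfies, for some $0<\mu\le L$,

$$\|F(x)-F(y)\|^2+\mu L\|x-y\|^2\le (L+\mu)\langle F(x)-F(y),x-y\rangle\qquad\forall x,y\in H.\tag{1.2}$$

When $l=0$ the set does not move, and (1.1) is an ordinary variational inequality. Gradients of $\mu$-strongly convex functions satisfy (1.2) if they are $L$-Lipschitz (see [7, Theorem 2.1.12]), but $F$ need not be a gradient.

Quasi-variational inequalities go back to work on impulse control (see [2]). Projection methods for them have been studied, among others, in [4, 6, 8, 13]. Our subject is the two main results of Jaćimović and Mijajlović [5]: Theorem 3 on a continuous method and Theorem 4 on its iterative variant. There each method has its own chain of weighted Young inequalities, the iterative case is split according to the step size, and existence of the solution is quoted or assumed. We know of no other proof for these ranges of parameters. Here a single lemma supplies the existence and both rates.

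The statements of [5] cannot be proved verbatim, and we amend them in three places.

1. Theorem 3 of [5] assumes $2L^2+4\mu^2L^2-1>0$. Under this assumption the trajectory can be periodic (Example 2). The computation leading to (4.7) in [5] actually produces $2L^2-4\mu^2L^2-1$. Positivity of this number implies $2\mu^2\le1\le 2L^2$, which is what we assume in its place.
2. The same theorem claims an exponent independent of the step. This fails for small steps (Example 1). We prove a step-dependent exponent on the whole stated interval, and the claimed one for all steps in it above an explicit threshold.
3. For $l=0$ both theorems allow steps that vanish so quickly that the method stalls (Example 1). A divergence condition excludes this.

Section 2 collects the elementary facts we use. Section 3 describes the methods and their usual analysis. Section 4 contains the proofs, followed by the two examples.

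## 2. PRELIMINARIES

The projection $\mathcal P_K(u)$ onto a nonempty closed convex set $K$ is the point of $K$ for which $\langle \mathcal P_K(u)-u,\mathcal P_K(u)-z\rangle\le0$ for all $z\in K$. Write this for $u$ with $z=\mathcal P_K(v)$, then with $u$ and $v$ exchanged, and add. The result is the familiar firm nonexpansiveness (see [1]):

$$\big\langle \mathcal P_K(u)-\mathcal P_K(v),\ \mathcal P_K(u)-\mathcal P_K(v)-(u-v)\big\rangle\le0.\tag{2.1}$$

For $\alpha>0$ put

$$T_\alpha x=\mathcal P_{C(x)}[x-\alpha F(x)]=c(x)+\mathcal P_{C_0}[x-c(x)-\alpha F(x)].$$

By the characterization of the projection, the fixed points of each $T_\alpha$ are exactly the solutions of (1.1).

Let $e=x-y$ and $f=F(x)-F(y)$. After completing the square, (1.2) reads $\|f-\frac{L+\mu}2e\|\le\frac{L-\mu}2\|e\|$. The triangle inequality then gives, for $s>0$,

$$\|f\|\le L\|e\|,\qquad \|e-sf\|\le q(s)\|e\|,\tag{2.2}$$

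where

$$q(s)=\Big|1-s\frac{L+\mu}2\Big|+s\frac{L-\mu}2=\max\{|1-s\mu|,\,|1-sL|\}.$$

This is the classical factor of the gradient method (see [10]). Note that $q(s)=1-s\mu$ for $s\le 2/(L+\mu)$.

## 3. PROJECTION GRADIENT METHODS

The continuous method of [5] is the system

$$x'(t)=a(t)\big(T_{\alpha(t)}x(t)-x(t)\big),\qquad x(0)=x_0.\tag{3.1}$$

We take $a\ge0$ continuous and $\alpha>0$ bounded and measurable. The right side is Lipschitz in $x$, uniformly on bounded time intervals. By the Cauchy–Lipschitz theorem there is a unique locally absolutely continuous trajectory on $[0,\infty)$, and it is $C^1$ if $\alpha$ is continuous. The case of constant parameters was considered in [4].

The iterative variant (see [5, 6]) is as follows.

**Algorithm 3.1**

**Data:** $x_0\in H$.

**Step $k\ge0$:** Take $0<h_k\le1$ and $\alpha_k>0$, and compute

$$x_{k+1}=(1-h_k)x_k+h_kT_{\alpha_k}x_k.\tag{3.2}$$

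The customary short analysis (see [8, 9, 13]) applies the triangle inequality to $T_\alpha$, which in our notation gives the Lipschitz constant $q(\alpha)+l$. This can be less than $1$ only for $\alpha>l/\mu$. It therefore cannot prove the results of [5], which admit steps of order $l^2/\mu$. We shall see that the two contributions in fact add in squares.

The starting point is (2.1), which in another form also opens the proofs in [5]. Davis and Yin [3] use firm nonexpansiveness to estimate maps of a similar shape. Reading inequalities such as (1.2) and (2.1) as membership in a ball is the viewpoint of Ryu, Hannah and Yin [11].

## 4. MAIN RESULTS

**Lemma.** *For all $\alpha>0$ and $x,y\in H$,*

$$\|T_\alpha x-T_\alpha y\|^2\le\big(q(\alpha)^2+l^2\big)\|x-y\|^2,\tag{4.1}$$

$$\langle T_\alpha x-T_\alpha y,x-y\rangle\le\Big(q(\alpha/2)^2+\frac{\alpha lL}2+\frac{l^2}4\Big)\|x-y\|^2.\tag{4.2}$$

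**Proof.** With $e$ and $f$ as above, put $g=e-\alpha f$, $d=c(x)-c(y)$ and $w=T_\alpha x-T_\alpha y$. The two points projected onto $C_0$ differ by $g-d$, and their projections differ by $w-d$. So (2.1) says

$$\langle w-g,w-d\rangle\le0.$$

Therefore

$$\|w\|^2+\|g+d-w\|^2=\|g\|^2+\|d\|^2+2\langle w-g,w-d\rangle\le\|g\|^2+\|d\|^2.$$

Also, since $4\langle u,v\rangle\le\|u+v\|^2$,

$$\langle w-g,e\rangle\le\langle w-g,\,e-w+d\rangle\le\tfrac14\|\alpha f+d\|^2,$$

which is the same as

$$\langle w,e\rangle\le\|e-\tfrac\alpha2f\|^2+\tfrac\alpha2\langle f,d\rangle+\tfrac14\|d\|^2.$$

Now (2.2) and $\|d\|\le l\|e\|$ give both claims. $\square$

Taking $\alpha=2/(L+\mu)$ in (4.1), we see from Banach's theorem that

$$\text{(1.1) has a unique solution whenever}\quad l<\frac{2\sqrt{\mu L}}{L+\mu}.\tag{4.3}$$

For gradients this threshold is due to Wachsmuth [12, Lemma 3.5], who reached it by a change of variables and showed that it is sharp.

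We begin with the continuous method. For $l<2\mu/(3L)$, the constants of [5] are

$$A=\sqrt{(\mu-lL)^2-\tfrac14l^2L^2}>0,\qquad \bar\alpha=4(\mu-lL),$$

$$\alpha_1=\bar\alpha-4A,\qquad \alpha_2=\min\Big\{\bar\alpha+4A,\ \frac{8\mu^2}{L+\mu}\Big\}.$$

We also put

$$R(\alpha)=2A^2-\frac{(\alpha-\bar\alpha)^2}8=\alpha\mu-\frac{\alpha^2}8-\alpha lL-\frac{l^2L^2}2.$$

This function is nonnegative on $[\alpha_1,\alpha_2]$. It is the exponent given by the differential inequality of [5], where it is denoted by $-B(\alpha)$.

**Theorem 1.** *Under the assumptions of Section 1, let $l<2\mu/(3L)$ and $2\mu^2\le1\le2L^2$. Let $a\ge0$ be continuous, and let $\alpha>0$ be measurable with $\alpha_1\le\alpha(t)\le\alpha_2$. Then (1.1) has a unique solution $x_*$, and every trajectory of (3.1) satisfies*

$$\|x(t)-x_*\|\le\exp\Big\{-\int_0^ta(s)\rho(\alpha(s))\,ds\Big\}\|x_0-x_*\|,\tag{4.4}$$

*where*

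$$\rho(\alpha)=\alpha\mu-\frac{\alpha^2\mu^2}4-\frac{\alpha lL}2-\frac{l^2}4\ \ge\ R(\alpha)+\frac{\alpha lL}2.\tag{4.5}$$

*In particular:*

*(a) $x(t)\to x_*$ if $l>0$ and $\int_0^\infty a\,dt=\infty$, or if $l=0$ and $\int_0^\infty a\alpha\,dt=\infty$;*

*(b) if $\alpha(t)\ge\bar\alpha-2\sqrt2A$ for all $t$, then the estimate claimed in [5] holds:*

$$\|x(t)-x_*\|\le\exp\Big\{-A^2\int_0^ta(s)\,ds\Big\}\|x_0-x_*\|.$$

**Proof.** Since $l<\mu/L\le2\sqrt{\mu L}/(L+\mu)$, existence and uniqueness follow from (4.3). Since $\alpha\le8\mu^2/(L+\mu)\le4/(L+\mu)$, we have $q(\alpha/2)=1-\alpha\mu/2$, so the constant in (4.2) is $1-\rho(\alpha)$. As $T_\alpha x_*=x_*$, for almost all $t$

$$\frac{d}{dt}\|x-x_*\|^2=2a\big(\langle T_\alpha x-T_\alpha x_*,x-x_*\rangle-\|x-x_*\|^2\big)\le-2a\rho(\alpha)\|x-x_*\|^2.$$

Integration gives (4.4). The inequality in (4.5) holds because its two sides differ by $\frac18\alpha^2(1-2\mu^2)+\frac14l^2(2L^2-1)\ge0$.

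(a) If $l>0$, then $\rho\ge\alpha_1lL/2>0$. If $l=0$, then $\rho=\alpha\mu(1-\alpha\mu/4)\ge\alpha\mu/2$, because $\alpha\mu\le2$.

(b) If $\bar\alpha-2\sqrt2A\le\alpha\le\bar\alpha$, then $\rho\ge R\ge A^2$. If $\bar\alpha\le\alpha\le\alpha_2$, then $\alpha\le4\mu=\bar\alpha+4lL$. Hence $(\alpha-\bar\alpha)^2\le4\alpha lL$, and (4.5) gives $\rho\ge2A^2$. $\square$

We turn to the iterative method. The step conditions (4.18) and (4.19) of [5] require $l<1/3$ and

$$\frac{1-\sqrt{1-9l^2}}{3m}<\alpha_k<\frac{1+\sqrt{1-9l^2}}{3m}\qquad\text{for }m=\mu\text{ and }m=L.\tag{4.6}$$

Equivalently, the rate $A_k$ obtained there is positive:

$$A_k=\min_{m\in\{\mu,L\}}\big(2\alpha_km-3\alpha_k^2m^2-3l^2\big)>0.$$

Compare it with

$$\delta_k=1-q(\alpha_k)^2-l^2=\min_{m\in\{\mu,L\}}\big(2\alpha_km-\alpha_k^2m^2-l^2\big).$$

Clearly $\delta_k\ge A_k$ and $\delta_k\ge\frac43\alpha_k\mu+\frac13A_k>\frac43\alpha_k\mu$. By (4.1) each $T_{\alpha_k}$ is a contraction, so (1.1) has a unique solution $x_*$. Convexity of $\|\cdot\|^2$ and (4.1) give

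$$\|x_{k+1}-x_*\|^2\le(1-h_k)\|x_k-x_*\|^2+h_k\|T_{\alpha_k}x_k-T_{\alpha_k}x_*\|^2\le(1-h_k\delta_k)\|x_k-x_*\|^2.$$

Hence $x_k\to x_*$ when $\sum h_k\alpha_k=\infty$. For $l>0$ this follows from $\sum h_k=\infty$, since (4.6) keeps $\alpha_k$ away from zero. We have proved the following.

**Theorem 2.** *Under the assumptions of Section 1, let $l<1/3$, let $0<h_k\le1$, and let $\alpha_k$ satisfy (4.6). Then (1.1) has a unique solution $x_*$, and the sequence (3.2) satisfies*

$$\|x_{k+1}-x_*\|^2\le\prod_{i=0}^k(1-h_i\delta_i)\,\|x_0-x_*\|^2,\qquad\delta_i\ge\max\{A_i,\tfrac43\alpha_i\mu\}.$$

*It converges to $x_*$ if $l>0$ and $\sum h_k=\infty$, or if $l=0$ and $\sum h_k\alpha_k=\infty$.*

The proofs are now complete. The remaining examples serve only to justify the amendments listed in Section 1. In both of them $c=0$, which is $l$-Lipschitz for every $l\ge0$.

**Example 1 (small steps).** Let $H=C_0=\mathbb R$, $\mu=1/4$, $L=1$, $F(x)=\mu x$, $a\equiv1$, $h_k\equiv1$ and $x_0\ne0$. Then (1.2) holds, the sign condition holds in both its printed and its corrected form, and

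$$x(t)=x_0\exp\Big\{-\mu\int_0^t\alpha(s)\,ds\Big\},\qquad x_k=x_0\prod_{i<k}(1-\mu\alpha_i).$$

For $l=0$ the steps $\alpha(t)=e^{-t}/4$ and $\alpha_k=2^{-k-1}$ are admissible, and neither method converges to $x_*=0$.

For small $l>0$ take $\alpha\equiv\alpha_1$. The true exponent $\mu\alpha_1$ tends to $0$ as $l\to0$, whereas $A^2\to\mu^2$. So the exponent $A^2$ is not valid on all of $[\alpha_1,\alpha_2]$.

**Example 2 (the sign).** We construct a nonconstant periodic trajectory under all the printed hypotheses of [5, Theorem 3], with $l>0$ and $\alpha$ continuous. Let $H=\mathbb R^2$ with points $z=(\xi,\eta)$, let $C_0=\{\eta\le4\}$ and $a\equiv1$, and put

$$v(z)=(v_1,v_2)=(-\eta-\varepsilon\xi,\ \xi-\varepsilon\eta).$$

The integral curves of $v$ are counterclockwise spirals whose radius shrinks by the factor $e^{-\varepsilon\varphi}$ over an angle $\varphi$. Let $\varphi_0\in(3\pi/2,2\pi)$ be the counterclockwise angle from $(3,-1)$ to $(2,-2)$, and take $\varepsilon=\ln(5/4)/(2\varphi_0)<0.03$. Then a spiral arc leads from $(3,-1)$ to $(2,-2)$, and $\|z\|\le\sqrt{10}$ on it.

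On the square $[2,3]\times[-2,-1]$ we have $0<v_1<v_2$ and $v_2>1$. So $v_2/v_1$ is Lipschitz there, with minimum greater than $1$. We can therefore join $(2,-2)$ to $(3,-1)$ by a $C^1$ graph $\eta=\psi(\xi)$ along which $0<\psi'\le v_2/v_1$, with equality at both ends. Indeed, let $\psi'$ fall linearly and steeply from the two prescribed end values to a constant slightly below $1$, chosen so that $\int_2^3\psi'\,d\xi=1$.

The arc and the graph form a closed $C^1$ curve $\Gamma$. Its tangent is $(v_1,\theta v_2)$, where $\theta:\Gamma\to(0,1]$ is continuous and equals $1$ on the arc. Define the continuous positive function

$$\beta=\frac{4-\eta}{\theta\max\{v_2,1\}}\qquad\text{on }\Gamma.$$

On the arc $\beta v_2\le4-\eta$, and on the graph $\beta\theta v_2=4-\eta$. In both cases

$$\mathcal P_{C_0}(z+\beta v)-z=\big(\beta v_1,\ \min\{\beta v_2,\,4-\eta\}\big)=\beta\,(v_1,\theta v_2).$$

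Let $z(t)$ run along $\Gamma$ with this nonvanishing velocity. For any $\sigma>0$, it is a periodic solution of (3.1) with $F=-\sigma v$ and $\alpha(t)=\beta(z(t))/\sigma$.

This $F$ is linear, with $\|F(z)\|^2=\sigma^2(1+\varepsilon^2)\|z\|^2$ and $\langle F(z),z\rangle=\sigma\varepsilon\|z\|^2$. Hence (1.2) holds, with equality, for $\mu=\sigma\varepsilon/2$ and $L=\sigma(\varepsilon+2/\varepsilon)$.

Choose $\sigma$ so large that $2L^2>1$ and $\max\beta/\sigma\le8\mu^2/(L+\mu)$. As $l\to0$ we have $\alpha_1\to0$ and $\bar\alpha+4A\to8\mu>8\mu^2/(L+\mu)$. Thus for small $l>0$ we have $l<2\mu/(3L)$, $2L^2+4\mu^2L^2-1>0$ and $\alpha_1\le\alpha(t)\le\alpha_2$. Yet $z(t)$ does not converge.

## CONCLUSION

For a moving set and an operator satisfying (1.2), the single inequality $\langle w-g,w-d\rangle\le0$ controls both methods of [5]. It gives a Lipschitz bound, which yields existence and the iterative theorem, and a one-sided bound, which yields the continuous theorem. The iterative theorem holds as published when $l>0$. The continuous theorem needs the corrected sign and, for small steps, a step-dependent exponent. When $l=0$, both need the divergence condition on the steps.
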